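# A Dichotomy for Flow Graphs of the Quadratic Assignment Problem with Spare Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the symmetric 0-1 flow structures for which the quadratic assignment problem (qap) is solvable for all distances. The setting has no linear costs, $n$ facilities, and $\lceil(1+\varepsilon)n\rceil$ sites, for any fixed $\varepsilon>0$. The answer depends on one parameter $\kappa$ of the flow graph, which counts the vertices deleted to leave a matching, plus the ways in which the matching edges attach to the deleted vertices.

For distances written in unary, known matching techniques give a randomized algorithm whose exponent is linear in $\kappa$. We prove a converse for every individual flow graph: a solver for that graph alone decides satisfiability of formulas of length $\kappa^{\Omega(1)}/\log n$, by a zero-error randomized reduction.

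Suppose that satisfiability of formulas of length $\lambda$ requires circuits of size $2^{\lambda^{\Omega(1)}}$. Then an arbitrary family of flow graphs is solvable in randomized quasi-polynomial time if and only if $\kappa$ is polylogarithmic. Under the same hypothesis, a polylogarithmic level of the reformulation-linearization technique (RLT) is exact for all distances if and only if the vertex cover number is polylogarithmic.

## 1 Introduction

Let $F$ be a simple graph on $n$ facilities, none of them isolated. Let there be $N\ge n$ sites, with symmetric integer distances $0\le d_{j\ell}\le W$, where $W\ge1$. We study

$$\text{P}(F):\quad \text{minimize}\ \Big\{\sum_{ik\in E(F)} d_{\phi(i)\phi(k)}\ :\ \phi:V(F)\to\{1,\dots,N\}\ \text{is one-to-one}\Big\}.$$

Upon adding $N-n$ dummy facilities that have no flow, this is the Koopmans-Beckmann qap with symmetric 0-1 flows and no linear costs. The image of $F$ under $\phi$ is a *copy* of $F$. Solving Problem P($F$) means finding the edge set of a cheapest copy.

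The dissertation of Waddell [14] (see also [2]) explains several solvable cases of the qap through the level-1 RLT form of [1], and asks how far the RLT hierarchy can explain others. Behind that program are two questions: which structures make the qap solvable, and which of them does the RLT detect? The literature mainly supplies sufficient conditions. Some restrict both the flows and the distances [3, 4, 10]. Others, such as [14, Corollary 2.2], restrict only the flows. We answer both questions for conditions of the second kind, when the flows form a graph and some sites are spare.

Two earlier classifications are closest to ours. The paper [13] treats families of *trees* with $N=n$. It shows that the complexity depends on the growth of the number of vertices that must be deleted to leave a matching. The paper [8] treats unweighted subgraph isomorphism for *hereditary* families, and finds randomized polynomial solvability when that number is bounded and NP-hardness otherwise. Heredity lets a reduction discard most of $F$ and keep a convenient induced subgraph. A family such as the hypercubes, or an arbitrary sequence of graphs, permits no such step, since all of $F$ must be placed. Our result covers every graph, but it needs spare sites and weights, so it implies neither of these classifications.

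Call $X\subseteq V(F)$ a *splitting set* if $F-X$ has maximum degree at most one. The *row* of a vertex outside $X$ is its set of neighbors in $X$. The *type* of an edge of $F-X$ is the unordered pair of the rows of its ends. Let $t(X)$ be the number of distinct types, and define

$$\delta(F)=\min_X |X|,\qquad \kappa(F)=\min_X\big(|X|+t(X)\big),$$

where $X$ ranges over the splitting sets. Let $\tau(F)$ be the vertex cover number, so that $\delta\le\kappa\le\tau$. All logarithms have base 2.

The main contribution is Theorem 4.1. There is an absolute constant $\gamma$ such that, whenever $\kappa(F)\ge(\lambda\log n)^\gamma$ and $N\ge(1+1/\lambda)n$, a solver for P($F$) decides satisfiability of formulas of length $\lambda$. The reduction is zero-error randomized, and it is deterministic if $\delta(F)$ meets the same bound. The reduction has no say in the choice of $F$. Together with the algorithm of Theorem 2.1, this yields the dichotomy.

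The paper is organized as follows. Section 2 reviews the solvable case and gives a roadmap. Section 3 constructs six reductions. Section 4 proves that one of them always applies. Section 5 treats the RLT, and Section 6 concludes.

## 2 The Solvable Case and Overview of Structure

### 2.1 Reduction to Exact Matching

The following algorithm uses the approach of [8, 13]. We need the result of [12] that, in a graph with integer edge weights written in unary, a perfect matching of prescribed weight can be found in randomized polynomial time whenever one exists.

**Theorem 2.1**

Problem P($F$) can be solved with bounded error in randomized time $(N^{\kappa(F)+1}W)^{O(1)}$.

**Proof**

Find an optimal splitting set $X$ by enumeration, and enumerate its placements. For each placement, build a graph on the remaining sites, the dummy facilities, and the isolated vertices of $F-X$. Join each such facility to each site, at the cost of placing it there. For each type $j=1,\dots,t(X)$, join each pair of sites at the cost of placing an edge of type $j$ on that pair in its cheaper orientation. (Parallel edges can be subdivided.)

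Completions of the placement correspond to perfect matchings that have the correct number of edges of each type. Add $(N^2W+1)(N+1)^{j-1}$ to the weight of each edge of type $j$. The weight of a perfect matching then records both its cost and these numbers. Apply [12] to each possible cost. □

**Example 1**

A regular graph of degree $d\ge2$ has $\delta\ge n/3$, since a splitting set $X$ satisfies $(d-1)(n-|X|)\le d|X|$.

For contrast, take $x\ge2$ vertices and $2^x$ disjoint edges, and join one end of each edge to a different subset of the $x$ vertices. Then $\delta\le x\le\log n$, whereas $\kappa\ge2^{x-1}-1$. Thus types cannot be omitted from the classification.

### 2.2 Roadmap for the Converse

The obstacle is that an optimal copy need not use the sites as a reduction intends. We therefore never try to identify individual facilities. Each reduction uses one structure that is abundant in $F$ to realize a satisfying assignment, and uses isomorphism invariants of $F$ to exclude unintended copies.

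| Structure used | Invariants excluding unintended copies | Lemma |
|---|---|---|
| clique minor | number of vertices | 3.3 |
| many branching pieces | number of vertices; no large clique minor | 3.5 |
| many unmatched neighbors | matching number; no large clique minor | 3.6 |
| many equal-size components | component size | 3.7 |
| long path | few forks | 3.8 |
| many edge types | multiset of types, up to relabeling | 3.9 |

## 3 The Reductions

### 3.1 Conventions and Tools

Fix a formula of length at most $\lambda$. By NP-completeness [5], there is a polynomially bounded $m\ge\max\{\lambda,2\}$ for which we can construct an equivalent instance of each of the following problems.

1. *Independent transversal.* A graph $\Gamma$ has at most $m$ vertices, partitioned into nonempty cliques $V_1,\dots,V_k$. Does it have $k$ pairwise nonadjacent vertices?
2. *Hamiltonian path*, in a loopless digraph having between 2 and $m$ nodes.
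3. *Three-dimensional matching*, with a set $\mathcal S$ of at most $m$ triples over three $q$-sets, each element lying in some triple.

Throughout this section, $F$ has no isolated vertices and $N\ge n+n/m$. Set

$$h=4m^2,\qquad R=3mh,\qquad K=kR,\qquad r=m^2R^2 .$$

Since all copies $G$ have equally many edges, we may maximize an integer *reward* on pairs of sites instead of minimizing distance. We use up to five rewards, each bounded by $N^{O(1)}$, in lexicographic order. Scaling combines them into one distance matrix with $W\le N^{O(1)}$. A pair that is not mentioned has reward zero.

A site is *occupied* if it is a vertex of $G$. To *force* a set of pairs is to reward each by 1, with the target that all be edges of $G$. Each reduction specifies a target for each reward, and checks whether an optimal copy reaches the targets.

**Lemma 3.1**

Let $X$ be the set of vertices of degree at least some threshold, and let $F'$ be a union of components of $F-X$. Put $Z=V(F)\setminus(X\cup V(F'))$, and reserve one site for each vertex of $X\cup Z$. There are two rewards whose optimal copies $G$ satisfy the following.

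1. The vertices of $X$ occupy the sites of $X$, in some order.
2. $G$ agrees with $F$ on every pair that meets a site of $Z$.
3. The occupied unreserved sites induce a copy of $F'$.

Moreover, every placement of $F'$ on the unreserved sites, with $X\cup Z$ on their own sites, is optimal.

**Proof**

The first reward is the sum of the degrees in $G$ of the sites of $X$. It is largest precisely when point 1 holds. The second gives $+1$ to the edges of $F$ that meet $Z$, and $-1$ to all other pairs that meet $Z$. It is largest precisely when point 2 holds.

Deleting the sites of $X$ from $G$ now leaves a copy of $F-X$, in which the sites of $Z$ carry the components of $F[Z]$. Cancelling these components gives point 3. The last statement is clear. □

The number of spare sites is unchanged on passing from $F$ to $F'$. Hence each reduction below can be applied to $F'$, provided that $F'$ has no isolated vertices.

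**Lemma 3.2**

Let disjoint trees, called *units*, be drawn on the sites, each with at least two sites. Let some further pairs, called *links*, join unit sites to sites outside all units. There is a reward with the following property. Every copy that occupies at most $b$ unit sites earns at most $Nb$. Equality holds if and only if the occupied unit sites form whole units of total size $b$, and all tree edges and links of these units belong to the copy.

**Proof**

Each unit site distributes the amount $N$, in positive integers, among its tree edges and links. Reward each pair by the total that it receives. Equality requires $b$ occupied unit sites, each having all its tree edges and links in the copy. The tree neighbors of such a site are then occupied too. □

The units that are occupied in this way are called *active*.

### 3.2 Clique Minors

Taking one copy of a branch set for each candidate vertex is a familiar device [7]. The counting step below resembles the argument of [11].

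**Lemma 3.3**

Given a $K_h$ minor in $F$, one call to the solver decides the formula.

**Proof**

Extend the branch sets so that they partition their component, and merge them in pairs. This gives $2m^2$ connected, pairwise adjacent sets, each having at least two vertices. Let $B_1,\dots,B_k$ be the $k$ smallest, with sizes $b_i\le n/m^2$, and put $b=\sum_i b_i$.

Give the vertices outside $B_1,\dots,B_k$ their own sites. The first reward forces spanning trees of the other branch sets and of the other components. At its target, at most $b$ further sites are occupied.

For each $v\in V_i$, create a unit that is a copy of a fixed spanning tree of $B_i$. The units need at most $n/m$ sites. The second reward is that of Lemma 3.2, without links. At its target, the numbers $z_i$ of active units belonging to $V_i$ satisfy $\sum_i b_iz_i=b$.

Fix an edge of $F$ between each two sets $B_i,B_j$. For nonadjacent $v\in V_i$ and $v'\in V_j$, the third reward gives $b_ib_j$ to the corresponding pair of sites in their two units. It also gives $b_i^2$ to one tree edge in each unit belonging to $V_i$. Its value is at most

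$$\sum_{i<j}b_ib_jz_iz_j+\sum_i b_i^2z_i=\tfrac12b^2+\tfrac12\sum_i b_i^2-\tfrac12\sum_i b_i^2(z_i-1)^2 .$$

Take $\frac12b^2+\frac12\sum_i b_i^2$ as the target. Reaching it requires every $z_i=1$, with the $k$ selected vertices pairwise nonadjacent. Conversely, an independent transversal reaches all targets when each $B_i$ is placed on its selected unit. □

### 3.3 Branching Structures

The next two reductions share a scheme. There are $K=kR$ connected pieces of $F$, called *bodies*, and we allot $R$ of them to each clique $V_i$. For each $v\in V_i$ and each body $j$ allotted to $V_i$, there is a unit $(v,j)$.

For each two units $(v,j),(v',j')$ with $vv'\in E(\Gamma)$, there is a separate connected piece on the sites, called a *junction*, which is linked to both units. There are at most $r$ junctions.

**Lemma 3.4**

Suppose that a copy $G$ contains at least $(k-\frac12)R$ units, together with all their links and junctions. Then one can find, in polynomial time, either an independent transversal of $\Gamma$ or a $K_h$ minor in $G$.

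**Proof**

Call $v$ *heavy* if at least $h$ of its $R$ units are among those given. Since $(k-1)R+mh<(k-\frac12)R$, at least $k$ vertices are heavy. If they are pairwise nonadjacent, they form an independent transversal. Otherwise, the units of two adjacent heavy vertices and their junctions give a $K_{h,h}$ minor, and hence a $K_h$ minor. □

In the second outcome we apply Lemma 3.3 to $G$, which is isomorphic to $F$. Thus the reductions need no algorithm for finding minors.

For an integer $\sigma\ge2$, a *$\sigma$-system* is a partition of $V(F)$ into connected parts, each having at least two vertices, with the following structure. At least $3m^3K\sigma\log n$ parts are designated as bodies. Each body has $r\sigma$ other parts as its *tips*. Tips are not bodies, and no tip serves two bodies. Each tip is adjacent to its body and is spanned by a star having at most $\sigma$ vertices.

**Lemma 3.5**

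Given a $\sigma$-system in $F$, two calls to the solver decide the formula.

**Proof**

Each body has $r$ tips of a common size. Classify the bodies by this size, and by their own size up to a factor $1+1/(2m)$. There are at most $3m\sigma\log n$ classes, so some class has $m^2K$ bodies. Keep its $K$ smallest bodies, with $r$ equal-size tips each. Their total size $b$ is at most $n/m^2$.

Give every other part its own sites. The first reward forces a spanning tree on each such part, using the spanning stars for the retained tips. The $Kr$ retained tips thus provide isomorphic star positions. Designate distinct positions as the junctions.

Let unit $(v,j)$ be a copy of a spanning tree of body $j$. The units need at most $mb\le n/m$ sites. Associate the junctions of this unit with distinct tips of body $j$. For each such tip, choose an edge of $F$ that joins it to the body. The image of this edge, when the body is placed on the unit and the tip on the junction, is a link. The second reward is that of Lemma 3.2, with target $Nb$.

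Suppose that $\Gamma$ has an independent transversal. Place each body on the unit of the selected vertex of its clique, and place the associated tips on the junctions of that unit. No junction is claimed twice. The other retained tips fill the remaining star positions. Both targets are reached.

Conversely, suppose that both targets are reached. The active units have total size $b$, so their number is at least

$$\frac{K}{1+1/(2m)}\ \ge\ K-\frac{K}{2m}\ \ge\ \Big(k-\frac12\Big)R .$$

Apply Lemma 3.4, followed if necessary by Lemma 3.3. □

The preceding proof keeps the junctions occupied by forcing their edges. This is unavailable when the pieces attached to a body are single vertices, as in a forest of stars. We then use the matching number in place of the number of vertices.

**Lemma 3.6**

Let $n\ge m(2mR+r)$, and let $M$ be a maximum matching of $F$. Suppose that we are given $K$ vertices $a_j$, lying in distinct edges of $M$, together with pairwise disjoint sets of $r$ unmatched neighbors, one set for each $a_j$. Then two calls to the solver decide the formula.

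**Proof**

The bodies are the $K$ edges of $M$ that contain the $a_j$. The first reward forces copies of the other $|M|-K$ edges. Each unit is a pair of new sites. Each junction is one new site, linked to the first site of each of its two units. At most $2mR+r$ additional sites are needed.

The second reward counts the unit edges in $G$, with target $K$. At these two targets, the forced edges and the active unit edges form a maximum matching of $G$. Consequently $G$ contains no link of an inactive unit, as such a link would enlarge the matching.

The third reward gives 1 to each link, and charges each unit edge the number of links of its unit. Its value is at most the target 0, with equality precisely when all links of the active units are present.

An independent transversal reaches the targets. Place each body on its selected unit, with $a_j$ on the first site, place neighbors of $a_j$ on the junctions of that unit, and put the other unmatched vertices on unused sites. Conversely, if the targets are reached, then Lemmas 3.4 and 3.3 apply. □

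### 3.4 Small Components and Long Paths

The next construction adapts the modules of [9] to components that need not be isomorphic.

**Lemma 3.7**

Let $s\ge3$. If $F$ consists of $s|\mathcal S|+q$ components, each having $s$ vertices, then one call to the solver decides the formula.

**Proof**

Replace each element in the third coordinate by $s-2$ clones. The triples become sets of size $s$, and the question is whether $q$ of these sets are pairwise disjoint.

Create a site for each element. For each set $S$, create a *base* of $s$ sites $(S,e)$, $e\in S$. For each incidence $(S,e)$, take a different component $C$ of $F$ and a vertex $v$ for which $C-v$ is connected. Create a *block* of $s-1$ sites carrying a copy of $C-v$. Its two *terminals* are the sites $e$ and $(S,e)$. Exactly $n$ sites have been created.

The first reward forces the copies of the graphs $C-v$. The second, with target 0, gives $-1$ to every pair except those within a block, those within a base, and those between a block and one of its terminals.

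Given $q$ disjoint sets, put the $q$ unused components on their bases. Complete the blocks of these sets at their element terminals, and all other blocks at their base terminals. This reaches the targets.

Conversely, at the targets each block lies in a component of $G$ of size $s$, which must consist of that block and one terminal. The other $q$ components therefore fill $q$ bases. The blocks belonging to these bases must use their element terminals, and these terminals are distinct. Hence the $q$ sets are disjoint. □

A *fork* is a subgraph formed by three paths of length two that share only one end, its *center*.

**Lemma 3.8**

Let $F$ be connected, with maximum degree less than $\Delta$ and fewer than $f$ vertices that are centers of forks. Put $\rho=fm^2+1$. If $n\ge3m\rho\Delta(f\Delta+1)$, then one call to the solver decides the formula.

**Proof**

Delete the leaves of a spanning tree of $F$. The remaining tree has at least $n/\Delta$ vertices, and each of its vertices of degree at least three is a fork center. It is therefore a union of at most $f\Delta+1$ paths. Thus $F$ has a path on $3m\rho$ vertices.

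Moreover, every cycle of $F$ having at most $3m$ vertices and at least six contains a fork center. Indeed, $n>3m\Delta$ and $F$ is connected, so some vertex lies at distance two from the cycle.

Let the Hamiltonian path instance have $m'$ nodes, and take $\rho$ disjoint replicas of it. Represent each node $u$ by a path $u^-u^0u^+$ on three sites, and force these paths. The second reward gives 1 to $u^+v^-$ for each arc $uv$, with target $\rho(m'-1)$. A Hamiltonian path reaches the targets, since $F$ contains $\rho$ disjoint paths on $3m'$ vertices.

Suppose instead that there is no Hamiltonian path, and consider a copy $G$ containing the forced paths. A site that meets two arc edges of $G$ is a fork center. So, in a replica that contains no fork center, the selected arcs form disjoint directed paths and cycles. Cycles are excluded by the preceding observation. Such a replica earns at most $m'-2$. Fewer than $f$ replicas contain a fork center, and each earns at most $m^2$. The total is at most $\rho(m'-2)+fm^2$, which is below the target. □

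### 3.5 Matchings with Many Types

**Lemma 3.9**

Let $X$ be the set of vertices of degree at least some threshold, and let $x=|X|$. Suppose that the two-vertex components of $F-X$ have $t\ge16m^2(x+1)^6$ distinct types, with rows taken in $X$. Then a randomized reduction with one call to the solver decides the formula with probability at least $\frac12$, and otherwise gives no answer.

**Proof**

*A colored network.* Create a middle site for each triple and a bottom site for each element in the second coordinate. Draw an arc from each triple to its second element, colored by its first element. For each element in the third coordinate, lying in $g$ triples, create $g-1$ top sites. Each top site has its own color, and has arcs of that color to those $g$ triples.

There are $|\mathcal S|$ colors. Disjoint arcs, one of each color, exist if and only if there is a three-dimensional matching. Note that the tail of an arc determines its color. Take $\rho=(x+1)^3$ disjoint replicas, with separate colors, so that there are $u=\rho|\mathcal S|$ colors in all.

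*Choice of edges.* Regard the types as the edges, possibly loops, of a graph on the rows. This graph has at least $\sqrt t$ vertices. A minimal edge cover supplies at least $\sqrt t/2\ge2u$ types, each having a *private* row that occurs in no other type of the cover.

Choose a uniformly random set $P$ of $u$ types from the cover, and assign one to each color. For each type in $P$, choose one component $ab$ of that type, where $a$ has the private row. Apply Lemma 3.1 with these components as $F'$. The network has at most $3m\rho\le n/m$ sites, since $n\ge 2t$, and so it fits on the unreserved sites. The third reward, with target 0, gives $-1$ to each pair of unreserved sites that is not an arc.

*Scores.* For a network site $p$, let $Y_p$ be the set of sites of $X$ adjacent to $p$ in $G$. If $p$ is a top or middle site and its color has component $ab$, let $S_p$ be the row of $a$. For a bottom site, let $S_p=\emptyset$. Put $\mu_p=x+1,\ 1,\ 0$ for top, middle, and bottom sites, respectively.

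An edge of $G$ on an arc $pp'$, whose color has component $ab$, receives the score

$$-\mu_p\,|Y_p\triangle S_p|-\mu_{p'}\big(|Y_{p'}\triangle S_{p'}|-|\mathrm{row}(b)\triangle S_{p'}|\big).$$

The fourth reward is the total score, with target 0. It is a reward on pairs, because $|Y\triangle S|=|S|+|Y\setminus S|-|Y\cap S|$, and because each occupied network site lies on exactly one occupied arc, to which the constants can be charged.

Every score is at most $x$. Consider an edge on $pp'$ whose type, read from the sets $Y$, belongs to $P$. If $Y_p=S_p$, then privacy shows that the edge has the type of its color, and its score is 0. Call such an edge *correct*. Otherwise its score is at most $-\mu_p+\mu_{p'}x\le-1$.

A three-dimensional matching reaches all targets using correct edges. We therefore answer no if the optimum is below the targets. We answer yes if some replica has an occupied arc of each color. Both answers are always right.

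*Probability of an answer.* Let $\mathcal T$ be the multiset of types of all two-vertex components of $F-X$. If $X$ occupies its sites in the order $\pi$, then the corresponding multiset for $G$ is $\pi\mathcal T$. By point 2 of Lemma 3.1, it contains $\mathcal T-P$. Hence the multiset difference $D_\pi=\mathcal T-\pi\mathcal T$ is contained in $P$, and the edges on the network include one of each type in $P-D_\pi$.

For a fixed $\pi$ with $|D_\pi|>x^2$, the probability that $D_\pi\subseteq P$ is at most $2^{-x^2-1}$. There are $x!\le2^{x^2}$ orders. So, with probability at least $\frac12$, every $\pi$ with $D_\pi\subseteq P$ has $|D_\pi|\le x^2$.

On this event, select $u-x^2$ network edges having distinct types in $P$. The correct ones among them have distinct colors. If no replica has an occupied arc of each color, at most $u-\rho$ are correct. The total score is then at most

$$-(\rho-x^2)+x^2\cdot x<0 .$$

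Thus one of the two answers is given. □

## 4 Necessary and Sufficient Condition for Solvability

### 4.1 Finding One of the Structures

Define

$$\sigma_1=Kr+1,\qquad K_1=\lceil3m^3K\sigma_1\log n\rceil,\qquad \Delta=10K_1r\sigma_1 .$$

**Lemma 4.1**

If $F$ has at least $\Delta$ vertices of degree at least $\Delta$, then one can find in polynomial time either the data of Lemma 3.6 or a $\sigma_1$-system.

**Proof**

Let $M$ be a maximum matching. Call a vertex *rich* if it has at least $Kr$ unmatched neighbors. Rich vertices are matched. If there are $2K$ of them, select $K$ that lie in distinct edges of $M$, and choose their sets of neighbors greedily. Since $n\ge\Delta\ge m(2mR+r)$, Lemma 3.6 applies.

Otherwise, attach each unmatched vertex to a neighbor, choosing one that is not rich whenever possible. At most one end of each edge of $M$ receives attachments, because $M$ has no augmenting path. This partitions $V(F)$ into stars, one for each edge of $M$. Fewer than $2K$ stars have more than $\sigma_1$ vertices.

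An unmatched vertex of degree at least $\Delta$ has a neighbor that is not rich, and so lies in a star with at most $\sigma_1$ vertices. Hence every star contains at most $\sigma_1$ vertices of degree at least $\Delta$. Since $\Delta-2K\ge K_1\sigma_1$, there are $K_1$ stars that each contain such a vertex that is not rich. Take these stars as the bodies.

Each chosen vertex has neighbors in at least

$$(\Delta-Kr)/2\ \ge\ 2K+K_1+K_1r\sigma_1$$

stars. The tips can therefore be chosen greedily, avoiding the bodies and the large stars. □

Next define

$$K_2=\lceil3m^3K\Delta\log n\rceil,\qquad f=r\Delta^7(K_2+1),\qquad s_0=3m(fm^2+1)\Delta(f\Delta+1).$$

**Lemma 4.2**

Let $C$ be a connected graph with at most $n$ vertices, maximum degree less than $\Delta$, and at least $f$ fork centers. Then a $\Delta$-system in $C$ can be found in polynomial time.

**Proof**

Greedily select $f/\Delta^5$ centers at pairwise distance at least five. Their forks are disjoint, so they extend to a spanning tree $T$. Let $T^\circ$ be $T$ with its leaves deleted. The selected centers have degree at least three in $T^\circ$. Thus $T^\circ$ has at least $f/\Delta^5=r\Delta^2(K_2+1)$ leaves.

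Each leaf of $T^\circ$, together with the leaves of $T$ adjacent to it, forms an *end star* having between 2 and $\Delta$ vertices. Removing the end stars from $T$ leaves a tree, and each end star is attached to one vertex of that tree.

Root this tree, and repeatedly cut off a minimal rooted subtree to which at least $r\Delta$ end stars are attached. By minimality and the degree bound, fewer than $r\Delta^2$ are attached to it. Merge any final remainder, which carries fewer than $r\Delta$ end stars, into an adjacent subtree.

At least $K_2$ subtrees result. Each has at least two vertices, since one vertex carries fewer than $\Delta$ end stars. Use these subtrees as the bodies and attached end stars as their tips. □

### 4.2 The Dichotomy

**Theorem 4.1**

There are an absolute constant $\gamma$ and a randomized polynomial-time algorithm with the following behavior. The input is a graph $F$ on $n$ vertices, none isolated, integers $\lambda\ge2$ and $N\ge(1+1/\lambda)n$ written in unary, and a formula of length at most $\lambda$, where

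$$\kappa(F)\ge(\lambda\log n)^\gamma .$$

The algorithm makes at most two calls to a solver for P($F$) with $N$ sites and $W\le N^\gamma$. It decides satisfiability with probability at least $\frac12$, and never gives a wrong answer. If $\delta(F)\ge(\lambda\log n)^\gamma$, it uses no randomness and always answers.

**Proof**

All of $\Delta$, $f$, and $s_0$ are bounded by polynomials in $m\log n$, and $m$ is polynomial in $\lambda$. Choose $\gamma$ large enough to bound the distances and to ensure that

$$(\lambda\log n)^\gamma\ \ge\ \Delta+2ms_0^3+16m^2\Delta^6 .$$

Let $X$ be the set of vertices of degree at least $\Delta$. One of four cases holds.

1. *$|X|\ge\Delta$.* Apply Lemma 4.1, followed by Lemma 3.5 or 3.6.

2. *$F-X$ has a component $C$ with at least $s_0$ vertices.* Restrict to $C$ by Lemma 3.1, and count its fork centers by enumeration. If there are at least $f$, apply Lemmas 4.2 and 3.5. Otherwise apply Lemma 3.8.

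3. *For some $s$ with $3\le s<s_0$, the graph $F-X$ has at least $2ms_0$ components of size $s$.* Restrict to $s|\mathcal S|+q$ of them by Lemma 3.1, and apply Lemma 3.7.

4. *None of the above holds.* Let $Y$ consist of $X$ and all components of $F-X$ having at least three vertices. Then $Y$ is a splitting set with $|Y|<\Delta+2ms_0^3$, and so $t(Y)\ge16m^2\Delta^6$. The edges of $F-Y$ are the two-vertex components of $F-X$, and their rows lie in $X$. Since $|X|+1\le\Delta$, Lemma 3.9 applies.

Only the last case uses randomness. It cannot occur when $\delta(F)\ge(\lambda\log n)^\gamma$, because $\delta(F)\le|Y|$. □

Given a family $\mathcal F$ of graphs without isolated vertices and a rational $\varepsilon>0$, let P($\mathcal F,\varepsilon$) be the problem with $F\in\mathcal F$, with $N=\lceil(1+\varepsilon)n\rceil$, and with distances written in unary. We use the following hypothesis.

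**Hypothesis H.** For some $\alpha>0$ and all large $\lambda$, deciding satisfiability of formulas of length at most $\lambda$ requires circuits of size at least $2^{\lambda^\alpha}$.

**Corollary 4.1**

Under Hypothesis H, Problem P($\mathcal F,\varepsilon$) has a randomized quasi-polynomial algorithm if and only if $\kappa(F)=O(\log^b n)$ over $\mathcal F$ for some constant $b$.

**Proof**

Theorem 2.1 gives sufficiency. Conversely, suppose that an algorithm runs in time $2^{O(\log^a n)}$ when $W\le N^\gamma$, where $a\ge1$, but that $\kappa$ has no polylogarithmic bound. Fix $b>a/\alpha$.

Infinitely many members of $\mathcal F$ satisfy the conditions of Theorem 4.1 with $\lambda=\lfloor\log^b n\rfloor$. For each, build $F$ into the reduction, amplify the success probability, and fix random bits that work for all formulas. This gives circuits of size $2^{O(\lambda^{a/b})}$ for infinitely many $\lambda$, contradicting Hypothesis H. □

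**Corollary 4.2**

Let $\alpha>0$. Suppose that, given $j$ in unary, one can construct in polynomial time a member of $\mathcal F$ with $n\ge j$ and $\kappa(F)\ge n^\alpha$. Then P($\mathcal F,\varepsilon$) is NP-hard under zero-error randomized Turing reductions. If these members have $\delta(F)\ge n^\alpha$, the reductions are deterministic. Both statements remain true with only $\lceil n^{1-\beta}\rceil$ spare sites, for some $\beta>0$ depending on $\alpha$.

**Proof**

Put $\beta=\alpha/(2\gamma)$. Choose a member for which $n$ is sufficiently large and $\lambda=\lfloor n^\beta\rfloor$ exceeds the length of the formula. Apply Theorem 4.1. □

## 5 Solvable Flow Graphs in Terms of the RLT

Include the dummy facilities, so that there are $N$ facilities and $N$ sites. The level-$t$ RLT relaxation has a variable $y_S\ge0$ for each partial assignment $S$ of at most $t+1$ facilities, with $y_\emptyset=1$. For each $S$ with $|S|\le t$, and each facility or site not used by $S$, the variables of the one-element extensions of $S$ that use it sum to $y_S$. The objective is linearized using the variables with $|S|=2$. Level 1 is the form studied in [1, 14]. We call a level *exact for $F$* if it attains the optimal value for all distances.

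The first part of the next theorem is the usual conditioning argument. The second uses the fractional solution for parity that underlies [6].

**Theorem 5.1**

Level $\tau(F)$ is exact for $F$. If $t\ge1$ and $\tau\ge\delta(\delta+2)+2t+3$, then level $t$ is not exact for $F$.

**Proof**

Let $S$ range over the placements of a minimum vertex cover. The values $y_S$ sum to one. When $y_S>0$, the values $y_{S\cup\{(i,j)\}}/y_S$ form a doubly stochastic matrix on the remaining facilities and sites, and hence a convex combination of completions of $S$. Every flow edge meets the cover. The relaxed objective value is therefore an average of true objective values, which proves the first statement.

For the second, let $X_0$ be a minimum splitting set. Then $F-X_0$ has at least $\tau-\delta$ edges. Let $X$ be the set of vertices of degree at least $\delta+2$, so that $X\subseteq X_0$. At most $\delta(\delta+1)$ edges of $F-X_0$ have a neighbor in $X_0\setminus X$. Thus $F-X$ has $q=2t+3$ two-vertex components. Restrict to them by Lemma 3.1.

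Take disjoint sets $A$ and $B$ of $q$ unreserved sites each. Let the third reward give 1 to every pair within $A$ or within $B$. Since $q$ is odd, every copy that attains the first two targets earns at most $q-1$.

For a fractional solution, put $X\cup Z$ on their own sites, and fix the dummy facilities outside $A\cup B$. Give value zero to every partial assignment that conflicts with this, that puts one of the other $2q$ facilities outside $A\cup B$, or that splits one of the $q$ edges between $A$ and $B$. Otherwise, suppose that $S$ uses $a'$ sites of $A$ for the ends of $a$ edges, and $b'$ sites of $B$ for the ends of $b$ edges. Writing $(z)_j$ for the falling factorial, set

$$y_S=\frac{(q/2)_a\,(q/2)_b}{(q)_{a+b}\,(q)_{a'}\,(q)_{b'}} .$$

These values are nonnegative, because $a,b\le t+1<q/2$.

Consider the equation for an unused facility among the $2q$. If its partner is placed, the equation is immediate. If not, it is the identity $(q/2-a)+(q/2-b)=q-a-b$.

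For an unused site of $A$, the partners of placed facilities contribute $(2a-a')y_S/(q-a')$, and the untouched edges contribute $(q-2a)y_S/(q-a')$. These sum to $y_S$. The set $B$ is symmetric, and the equations for fixed facilities and their sites are immediate.

This solution attains the first two targets and earns $q$ on the third reward. Hence the relaxation is not exact. □

**Corollary 5.1**

Assume Hypothesis H, and let $N=\lceil(1+\varepsilon)n\rceil$. Some level that is polylogarithmic in $n$ is exact for all $F\in\mathcal F$ if and only if $\tau(F)$ is polylogarithmic over $\mathcal F$.

**Proof**

Sufficiency follows from Theorem 5.1. Conversely, exactness yields optimal values in quasi-polynomial time. It also yields optimal copies: test the pairs of sites in turn, using a lower-priority reward on the tested pair and on those already accepted. By Corollary 4.1, $\kappa$ is polylogarithmic, and hence so is $\delta$. The second statement of Theorem 5.1 then bounds $\tau$. □

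## 6 Conclusions

For symmetric 0-1 flows with a fixed fraction of spare sites, unary distances, and Hypothesis H, the families of flow graphs fall into three classes.

1. If $\tau$ is polylogarithmic, a polylogarithmic RLT level is exact.
2. If $\kappa$ is polylogarithmic but $\tau$ is not, exact matching solves the problem in randomized quasi-polynomial time, and no polylogarithmic RLT level is exact.
3. In every other case, there is no randomized quasi-polynomial algorithm.

In this setting, then, nonbipartite matching is the only source of solvability that the RLT misses.

Two restrictions remain. The proofs of Lemmas 3.3, 3.5, and 3.6 depend on empty sites, so the case $N=n$ is not settled here. That case would have to account for complements of graphs and for the sum matrices of [14]. The arguments also use the equality of all positive flows, so general flow matrices remain open.

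## Bibliography

[1] W. Adams, T. Johnson, Improved linear programming-based lower bounds for the quadratic assignment problem, *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.*, Vol. 16, pp. 43-75, 1994.

[2] W. Adams, L. Waddell, Linear programming insights into solvable cases of the quadratic assignment problem, *Discrete Optimization*, Vol. 14, pp. 46-60, 2014.

[3] R.E. Burkard, E. Çela, G. Rote, G.J. Woeginger, The quadratic assignment problem with a monotone anti-Monge and a symmetric Toeplitz matrix: easy and hard cases, *Mathematical Programming*, Vol. 82, pp. 125-158, 1998.

[4] V.G. Deineko, G.J. Woeginger, A solvable case of the quadratic assignment problem, *Operations Research Letters*, Vol. 22, pp. 13-17, 1998.

[5] M.R. Garey, D.S. Johnson, *Computers and Intractability*, W.H. Freeman, 1979.

[6] D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, *Computational Complexity*, Vol. 10, pp. 139-154, 2001.

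[7] M. Grohe, The complexity of homomorphism and constraint satisfaction problems seen from the other side, *Journal of the ACM*, Vol. 54, No. 1, 2007.

[8] B.M.P. Jansen, D. Marx, Characterizing the easy-to-find subgraphs from the viewpoint of polynomial-time algorithms, kernels, and Turing kernels, *Proceedings of SODA*, pp. 616-629, 2015.

[9] D.G. Kirkpatrick, P. Hell, On the complexity of general graph factor problems, *SIAM Journal on Computing*, Vol. 12, pp. 601-609, 1983.

[10] M. Laurent, M. Seminaroti, The quadratic assignment problem is easy for Robinsonian matrices with Toeplitz structure, *Operations Research Letters*, Vol. 43, pp. 103-109, 2015.

[11] T.S. Motzkin, E.G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canadian Journal of Mathematics*, Vol. 17, pp. 533-540, 1965.

[12] K. Mulmuley, U.V. Vazirani, V.V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica*, Vol. 7, pp. 105-113, 1987.

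[13] C.H. Papadimitriou, M. Yannakakis, The complexity of restricted spanning tree problems, *Journal of the ACM*, Vol. 29, pp. 285-309, 1982.

[14] L. Waddell, *Linear Programming Methods for Identifying Solvable Cases of the Quadratic Assignment Problem*, Ph.D. dissertation, Clemson University, 2015.
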